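# A Rank Two Algorithm with Piecewise Quadratic Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a stable, randomized rank two algorithm that uses only function values and gradients and makes no one-dimensional minimizations. In exact arithmetic it terminates, with probability one, at the minimizer of any continuously differentiable, strongly convex function of $N$ variables that consists of finitely many quadratic pieces on polyhedra. Suppose the pieces are cut out by $m\ge1$ unknown hyperplanes, and that $m$ and curvature bounds with ratio $\kappa$ are known. Then $N+O(m\min\{\sqrt\kappa,N\}\log(2\kappa m/\delta))$ evaluations suffice with probability $1-\delta$. For $\kappa>1$, every method needs a number of order $N+m$.

**Introduction.** Bass [1] showed that a rank two update can keep its matrix positive definite and still recover the inverse Hessian of a quadratic from any $N$ independent steps. Davidon [2] also obtained quadratic termination without line searches. These results concern a single quadratic. Quadratic penalty functions, regularized Huber regression and squared hinge loss classifiers lead to functions made of many quadratic pieces. The minimizer may lie where pieces meet, and then the function need not be quadratic, or even twice differentiable, near it.

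Newton methods that terminate on such functions are known [3], [4], [5], [6]. They are supplied with the Hessian of the current piece. The termination proofs that we know either give no count of steps or count the pieces, and $m$ hyperplanes can create exponentially many pieces. The quasi-Newton method of Kojima and Shindo [7] also uses knowledge of the pieces.

In this paper we extend Bass's termination theorem to strongly convex, continuously differentiable piecewise quadratics whose pieces are unknown. No nondegeneracy is assumed at the minimizer. For a single quadratic the count is unchanged. In general, given the bounds named in the abstract, each hyperplane adds a cost bounded independently of $N$. The count does not depend on the starting point or on the positions of the hyperplanes. For fixed $\kappa>1$ it is optimal up to a factor $O(\log 2m)$. We know of no earlier bound of this kind for a method using only values and gradients.

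The main idea is to measure curvature away from the iterates, near one fixed ray issuing from the unknown minimizer. The iterates may cross a hyperplane many times, but the ray crosses it at most once, and each crossing changes the Hessian by rank at most one.

Several ingredients are borrowed. The splitting $H=A+B$ is from [1], and Lemma 3 is Wedderburn's rank reduction [8]. The rank one jump between adjacent pieces is classical [9]. Milli, Schmidt, Dragan and Hardt [10] use gradients along a random line to reconstruct two-layer networks with independent, separated weight vectors. Alternating approximate and exact solves, so that each round disposes of one scale, follows Tardos [11] and Vavasis and Ye [12].

**Statement of the Problem.** A prime denotes transposition, $g=\operatorname{grad}f$, and norms are Euclidean. An *evaluation* returns $f$ and $g$ at one point. All evaluations are counted, and arithmetic is exact.

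Let $0<\mu\le L$ and $\kappa=L/\mu$. The class $Q(N,m,\mu,L)$ consists of the continuously differentiable functions $f$ on $\mathbb R^N$ with the following property. There are at most $m$ distinct hyperplanes
$$\Pi_j=\{x:n_j'x=\beta_j\},\qquad \|n_j\|=1,$$
such that on each *cell*, that is, each component of the complement of their union, $f$ equals a quadratic whose Hessian $G$ satisfies $\mu I\preceq G\preceq LI$. An example, for suitable $\mu$ and $L$, is
$$\tfrac12x'Gx+b'x+\tfrac12\sum_{j=1}^m\max(0,a_j'x-b_j)^2,\qquad G\succ0 .$$

Integration along segments not contained in any $\Pi_j$, together with continuity, shows that $f$ is $\mu$-strongly convex and $g$ is $L$-Lipschitz. Thus $f$ has a unique minimizer $x^*$, and
$$\mu\|x-x^*\|\le\|g(x)\|\le L\|x-x^*\|,\qquad
\frac{\|g(x)\|^2}{2L}\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2\mu}.\tag{1}$$
In particular,
$$f(w)\le f(x)\quad\text{implies}\quad\|g(w)\|\le\sqrt\kappa\,\|g(x)\|.\tag{2}$$
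The problem is to find $x^*$ exactly.

**The Quadratics Met Along a Ray.** Fix $f\in Q(N,m,\mu,L)$, and let $u$ be a standard normal vector. With probability one, $n_j'u\ne0$ for all $j$, and no point of the ray $x^*+tu$, $t>0$, lies on two hyperplanes. Indeed, the excluded vectors lie in finitely many proper subspaces.

Let $t_1<\dots<t_\nu$ be the positive parameters at which the ray passes between cells carrying different quadratics. Then $\nu\le m$. Put $t_0=0$ and $t_{\nu+1}=\infty$. Let $q_i$ be the quadratic of the cells met for $t_i<t<t_{i+1}$. Let $G_i$ be its Hessian and $z_i$ its minimizer over $\mathbb R^N$. Define
$$\sigma=\sum_j|n_j'u|,\qquad
\gamma=\inf_{j,\ l\in\mathbb Z}\ 2^{-l}\operatorname{dist}(x^*+2^lu,\Pi_j).$$

LEMMA 1. (1) $\operatorname{rank}(G_i^{-1}-G_l^{-1})\le|i-l|$.

(2) $\|z_i-x^*\|\le\kappa\sigma t_i$. *In particular, $z_0=x^*$.*

*Proof.* (1) For $i\ge1$, let $n$ be the unit normal of the hyperplane through $x^*+t_iu$. Since $g$ is continuous, the gradients of $q_i$ and $q_{i-1}$ agree on a relatively open part of that hyperplane. The symmetric matrix $G_i-G_{i-1}$ therefore annihilates $n^\perp$, and so equals $cnn'$ with $|c|\le L$. Now use $G_i^{-1}-G_l^{-1}=G_i^{-1}(G_l-G_i)G_l^{-1}$.

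(2) By continuity, $\operatorname{grad}q_0(x^*)=g(x^*)=0$. With $c$ and $n$ as above,
$$\operatorname{grad}q_i(x^*)-\operatorname{grad}q_{i-1}(x^*)=-t_ic\,(n'u)\,n .$$
No hyperplane is crossed twice, so summation gives $\|\operatorname{grad}q_i(x^*)\|\le L\sigma t_i$. Finally, $x^*-z_i=G_i^{-1}\operatorname{grad}q_i(x^*)$. ∎

The open ball with center $x^*+2^lu$ and radius $2^l\gamma$ lies in one cell. The next lemma shows that these balls are not too small, wherever the hyperplanes are.

LEMMA 2. *With probability one, $\gamma>0$. If $m\ge1$ and $0<\delta<1$, then with probability at least $1-\delta$,*
$$\gamma\ge\Big(\frac{\delta}{8m}\Big)^2,\qquad\sigma\le\frac{2m}{\delta}.\tag{3}$$

*Proof.* Fix $j$ and $0<\epsilon\le1$. The variable $\xi=n_j'u$ is standard normal, and
$$2^{-l}\operatorname{dist}(x^*+2^lu,\Pi_j)=|\xi-\theta_l|,\qquad\theta_l=2^{-l}(\beta_j-n_j'x^*).$$
The event $|\xi|\le2\sqrt\epsilon$ has probability at most $2\sqrt\epsilon$. If $|\xi|>2\sqrt\epsilon$ and $|\xi-\theta_l|<\epsilon$, then $\sqrt\epsilon<|\theta_l|<2|\xi|$. The normal density at such a $\xi$ is at most $1/(4|\xi|)<1/(2|\theta_l|)$. These events therefore have total probability at most
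$$\sum_{|\theta_l|>\sqrt\epsilon}\frac{\epsilon}{|\theta_l|}\le2\sqrt\epsilon .$$
Hence $\Pr(\gamma<\epsilon)\le4m\sqrt\epsilon$. This proves the first assertion, and shows that the first inequality in (3) fails with probability at most $\delta/2$. Since $\mathbb E\sigma\le m$, Markov's inequality gives the same bound for the second. ∎

**Correcting a Matrix Without Losing Positive Definiteness.** In [1], $A$ is reset to zero in every cycle and takes $N$ steps to rebuild. We shall keep $A$, so that an error of rank $r$ can be repaired in $r$ steps.

LEMMA 3. *Let $E$ be symmetric, $y'Ey\ne0$, and $\hat E=E-Eyy'E/y'Ey$. Then $\operatorname{rank}\hat E=\operatorname{rank}E-1$, and the null space of $\hat E$ is spanned by $y$ and the null space of $E$. If $E\succeq0$, then $\hat E\succeq0$.*

*Proof.* $\hat E$ annihilates $y$ and the null space of $E$, and $y$ is not in that null space. A rank one change cannot lower the rank by more than one. The last assertion is the Cauchy–Schwarz inequality. ∎

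During a repair $A$ may become indefinite, and $B$ must compensate. Let $\iota(A)$ be the number of nonpositive eigenvalues of $A$. Call a pair of symmetric matrices $(A,B)$ *admissible* if
$$B\succeq0,\qquad H=A+B\succ0,\qquad\operatorname{rank}B=\iota(A).$$
For an admissible pair, $H=A$ whenever $A\succ0$.

The *update with data $(d,y)$* is defined as follows. Put $s=d-Ay$ and $a=s'y$. If $a=0$, nothing changes. Otherwise put
$$\hat A=A+\frac{ss'}a,\qquad
C=\begin{cases}B,&a>0,\\ B-ss'/a,&a<0,\end{cases}\qquad M=\hat A+C .$$
If some vector $e$ satisfies $e'(C-CM^{-1}C)e>0$, choose one and put
$$\hat B=C-\frac{Cee'C}{e'Ce}.$$
If there is none, put $\hat B=C$. Completing squares decides between these cases and finds $e$ in $O(N^3)$ rational operations.

LEMMA 4. *For any data, the update takes an admissible pair to an admissible pair, and it changes $H$ by a matrix of rank at most two.*

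*Proof.* Let $a\ne0$. We have $C\succeq0$. Also $M=H+ss'/a$ if $a>0$, and $M=H$ if $a<0$, so $M\succ0$. Since $\hat A+\hat B$ differs from $M$ by rank at most one, the rank assertion follows.

If $a>0$, then $\operatorname{rank}C=\iota(A)\le\iota(\hat A)+1$, because the forms $A$ and $\hat A$ agree on $s^\perp$. If $a<0$, then $\operatorname{rank}C\le\iota(A)+1\le\iota(\hat A)+1$, because $\hat A\preceq A$.

Choose $W$ with $W'MW=I$ and $W'CW=\operatorname{diag}(\lambda_i)$, $\lambda_i\ge0$. Then
$$W'\hat AW=\operatorname{diag}(1-\lambda_i),\qquad W'(C-CM^{-1}C)W=\operatorname{diag}(\lambda_i-\lambda_i^2).$$
By the law of inertia, the number of $\lambda_i$ in $(0,1)$ is $\operatorname{rank}C-\iota(\hat A)$. It is therefore zero or one.

If it is zero, no $e$ exists and $(\hat A,C)$ is admissible. If it is one, $e$ exists and $e'Ce>0$. Lemma 3 gives $\hat B\succeq0$ and $\operatorname{rank}\hat B=\iota(\hat A)$. Moreover $\hat A+\hat B=M-vv'$, where $v=Ce/(e'Ce)^{1/2}$. The choice of $e$ means that $v'M^{-1}v<1$, so this matrix is positive definite. ∎

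**Algorithm for Piecewise Quadratic Minimization.** The algorithm has two constants, $\tau>0$ and $\Lambda\ge1$. Put $\Lambda_k=k\Lambda$. Steps (1)–(4) form cycle $k$. Rules for Step (4) are given later.

Step (0) Choose $x_0$ and $H_0\succ0$, and evaluate at $x_0$. Set $A=0$, $B=H_0$, $k=1$. Draw a standard normal vector $u$, which is never changed.

Step (1) If $g(x_{k-1})=0$, stop. Otherwise set $\rho_k=\tau\|g(x_{k-1})\|$, and let $R_k$ be the integer power of two with
$$\Lambda_k\rho_k\le R_k<2\Lambda_k\rho_k .$$
Evaluate at $v=x_{k-1}+R_ku$. If $k=1$, update with data $(v-x_0,\ g(v)-g(x_0))$.

Step (2) Make a *probe*: draw $d$ uniformly from the ball $\|d\|\le\rho_k$, evaluate at $v+d$, and update with data $(d,\ g(v+d)-g(v))$. Repeat until a probe gives $a=0$, but make at most $N$ probes (at most $N-1$ if $k=1$).

Step (3) Evaluate at $z=v-Hg(v)$. Let $w=z$ if $f(z)\le f(x_{k-1})$, and $w=x_{k-1}$ otherwise. If $g(w)=0$, stop at $w$.

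Step (4) Starting from $w$, use a descent rule to find an evaluated point $x_k$ with $f(x_k)\le f(w)$ and
$$\|g(x_k)\|\le\epsilon_k=\frac{\min\{\|g(x_{k-1})\|,\|g(w)\|\}}{4\Lambda_k^2}.$$
Increase $k$ by one and return to Step (1), keeping $A$ and $B$.

**Properties of the Algorithm.** In this section we assume that each execution of Step (4) ends.

Property (1) For any differentiable $f$, the matrix $H$ is always positive definite, each update changes it by rank at most two, and
$$f(x_k)\le f(x_{k-1}),\qquad\|g(x_k)\|\le\tfrac14\|g(x_{k-1})\|.$$

*Proof.* The pair $(0,H_0)$ is admissible, so Lemma 4 applies. The inequalities follow from Steps (3) and (4). ∎

Property (2) Let $f$ be quadratic with Hessian $G\succ0$. Starting from $(0,H_0)$, updates along any $N$ linearly independent steps give $H=G^{-1}$. With probability one, the algorithm stops at $x^*$ after at most $N+2$ evaluations, including those at $x_0$ and $x^*$.

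*Proof.* Put $E=G^{-1}-A$. Since $y=Gd$,
$$s=Ey,\qquad a=y'Ey,\qquad G^{-1}-\hat A=E-\frac{Eyy'E}{y'Ey}\quad(a\ne0).\tag{4}$$
Initially $E\succ0$. By Lemma 3 and induction, $E$ stays positive semidefinite with null space spanned by the preceding vectors $y$, so each new $a$ is positive. After $N$ updates $A=G^{-1}$, and hence $H=A$. The $N$ steps of the first cycle are independent with probability one, and then $z=x^*$. ∎

Properties (1) and (2) correspond to the stability and termination results of [1]. Now let $f\in Q(N,m,\mu,L)$. Call cycle $k$ *accurate* if
$$\Lambda_k\gamma>1+\frac1{\mu\tau},\qquad\Lambda_k\ge\tau L\kappa^{3/2}\sigma.\tag{5}$$
Every cycle after an accurate cycle is accurate.

Property (3) For any $\tau>0$ and $\Lambda\ge1$, the algorithm stops at $x^*$ after finitely many evaluations, with probability one.

*Proof.* We may assume $\gamma>0$. Then $x^*+R_ku$ lies in a cell, and we define $i_k$ by $t_{i_k}<R_k<t_{i_k+1}$. Since $\Lambda_{k+1}\le2\Lambda_k$, Step (4) gives
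$$R_{k+1}<2\Lambda_{k+1}\tau\epsilon_k\le\frac{\tau}{\Lambda_k}\min\{\|g(x_{k-1})\|,\|g(w)\|\}.\tag{6}$$
In particular, $R_{k+1}<R_k$ and $i_{k+1}\le i_k$.

Let cycle $k$ be accurate, and write $i=i_k$. By (1) and (5), whenever $\|d\|\le\rho_k$,
$$\|v+d-(x^*+R_ku)\|\le\Big(\frac1{\mu\tau}+1\Big)\rho_k<\gamma R_k .$$
Thus $v$ and all the probe points lie in one cell, on which $f=q_i$. Equation (4) applies to every probe, with $E=G_i^{-1}-A$.

If $E\ne0$, then $a=d'G_iEG_id$ is a nonzero polynomial in the newly drawn vector $d$. So $a\ne0$ with probability one, and by Lemma 3 the rank of $E$ falls by one. If $E=0$, then $a=0$ and the probing ends. There are only countably many probes, so we may discard all the exceptional null events.

Suppose also that $k\ge2$. Then $N$ probes are allowed, and Step (2) ends with $H=A=G_i^{-1}$. Hence $z=z_i$. If $i=0$, then $z=x^*$ and the algorithm stops. If $i\ge1$, we use $f(w)\le f(z)$, (1), (2) and Lemma 1 to obtain
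$$\|g(w)\|\le\sqrt\kappa\,L\|z_i-x^*\|\le L\kappa^{3/2}\sigma t_i .$$
If the algorithm continues, (5) and (6) give $R_{k+1}<t_i$, that is, $i_{k+1}<i_k$.

Since $\Lambda_k\to\infty$, all sufficiently late cycles are accurate. The nonnegative integers $i_k$ cannot decrease forever, so the algorithm stops. It stops only at a zero of $g$. ∎

Property (4) Outside a null event, if the first cycle is accurate, then Step (4) is executed at most $\nu+1$ times, and all the other steps together use at most $N+4\nu+6$ evaluations.

*Proof.* Let $K$ be the last cycle in which an evaluation is made. The preceding proof gives
$$\nu\ge i_1\ge i_2>i_3>\dots>i_K\ge0,$$
so $K-1\le\nu+1$. Step (4) is executed only when $k=1$ or $i_k\ge1$, hence at most $\nu+1$ times.

Let $r_k$ be the rank of $G_{i_k}^{-1}-A$ at the beginning of cycle $k\ge2$. The first cycle allows $N-1$ probes, so it ends with $\operatorname{rank}(G_{i_1}^{-1}-A)\le1$. Each later cycle ends with $A=G_{i_k}^{-1}$. By Lemma 1,
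$$r_2\le1+i_1-i_2,\qquad r_k\le i_{k-1}-i_k\quad(k\ge3).$$
Therefore $\sum_{k\ge2}r_k\le\nu+1$.

Apart from Step (4), the initialization and the first cycle use at most $N+2$ evaluations. Cycle $k\ge2$ uses at most $r_k+1$ probes and the evaluations at $v$ and $z$. The total is at most $N+2+(\nu+1)+3(\nu+1)$. ∎

**Choice of Descent Rule.** The properties above do not depend on how Step (4) is performed. We consider three standard rules.

*Step halving.* Start with $x=w$ and $t=\tau$. Evaluate at $x-tg(x)$. Move there if $f$ decreases by at least $t\|g(x)\|^2/2$, and otherwise halve $t$. Repeat until $\|g(x)\|\le\epsilon_k$. If $g$ is $L$-Lipschitz, every $t\le1/L$ is accepted, so $t$ stays bounded away from zero. If $f$ is also bounded below, the process ends. No constants of $f$ need be known.

*Nesterov's method.* Given $\mu$ and $L$, $n$ gradient evaluations produce a point $x$ with
$$f(x)-f(x^*)\le L\|w-x^*\|^2\exp(-n/\sqrt\kappa)$$
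[13, Theorem 3.18].

*The center of gravity method.* Start from the ball $S$ with center $w$ and radius $\|g(w)\|/\mu$, which contains $x^*$. The best of the first $n$ evaluated points satisfies
$$f(x)-f(x^*)\le(1-1/\mathrm e)^{n/N}\big(\max_Sf-f(x^*)\big)$$
[13, Theorem 2.1]. Here $\max_Sf-f(x^*)\le2L\|g(w)\|^2/\mu^2$.

We can now state the main result.

THEOREM 1. (a) *Use step halving, with any $\tau>0$ and $\Lambda\ge1$. If $f$ is bounded below and has a Lipschitz gradient, then either the algorithm stops at a stationary point or $g(x_k)\to0$. If $f\in Q(N,m,\mu,L)$, it stops at $x^*$ with probability one.*

(b) *Let $f\in Q(N,m,\mu,L)$, $m\ge1$ and $0<\delta<1$. Take $\tau=1/\mu$ and $\Lambda=(8\kappa m/\delta)^3$. Use Nesterov's method if $\sqrt\kappa\le N$, and the center of gravity method otherwise. From any $x_0$, with probability at least $1-\delta$, the algorithm stops at $x^*$ after at most*
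$$N+c_0\,m\min\{\sqrt\kappa,N\}\log\frac{2\kappa m}{\delta}\tag{7}$$
*evaluations, where $c_0$ is an absolute constant.*

*Proof.* (a) This follows from Properties (1) and (3).

(b) Since $\epsilon_k\le\|g(w)\|$, (1) shows that any point with $f(x)-f(x^*)\le\epsilon_k^2/(2L)$ meets both requirements of Step (4). By the quoted estimates, such a point is found and evaluated within
$$O\big(\min\{\sqrt\kappa,N\}\log(2\kappa\|g(w)\|/\epsilon_k)\big)$$
evaluations. By (2), $\|g(w)\|/\epsilon_k\le4\sqrt\kappa\,k^2\Lambda^2$.

On the event (3) we have $\Lambda\gamma>2$ and $\Lambda\ge\kappa^{5/2}\sigma$, so the first cycle is accurate. By Property (4), Step (4) occurs only for $k\le\nu+1\le m+1$, and each logarithm is then $O(\log(2\kappa m/\delta))$. Adding the remaining $N+4\nu+6$ evaluations gives (7). ∎

The bound (7) can also be attained with gradients alone. Choose $w$ in Step (3) by the smaller gradient norm, and omit the comparison of values in Step (4). In the center of gravity method, return the point of smallest gradient norm. The counting argument used values only to obtain $\|g(w)\|\le\sqrt\kappa\min\{\|g(x_{k-1})\|,\|g(z)\|\}$, which remains true.

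**Worst-Case Problems.** We compare (7) with what any method can do. A method may be adaptive and randomized, with measurable rules, and may know $N,m,\mu,L$. It makes at most $T$ evaluations and then names a point. It *solves* a class if, for each member, that point is $x^*$ with probability at least $1/2$.

THEOREM 2. *Suppose that $\kappa>1$ and that a method solves $Q(N,m,\mu,L)$.*

(a) $T\ge N+1$.

(b) $T\ge\lfloor m/6\rfloor$.

(c) *If only gradients are returned, $m\ge6$ and $\kappa\ge48$, then $T\ge c_1m\log\kappa$ for an absolute constant $c_1>0$.*

(d) *For $N=1$ and $m=3$, the least possible $T$ tends to infinity with $\kappa$, even when values are returned.*

*Proof.* In each case it suffices to give a distribution of functions on which every deterministic method with too few evaluations succeeds with probability less than $1/2$. Part (a) is proved in the Appendix. For the other parts we work in one variable, since we may multiply $f$ by a positive constant and add $\mu(x_2^2+\dots+x_N^2)/2$. Nested perturbations, as in (b) and (c), are a standard device; see [14], [15].

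(b) Let $\ell=\lfloor m/6\rfloor\ge1$. Let $\psi$ be the odd function whose derivative takes the values $1,1,-3/2,0$ at $0,1,2,3$, is linear between these points, and vanishes beyond $3$. Then $\psi(x)=x$ on $[-1,1]$ and $\psi=0$ outside $[-3,3]$. It has six breakpoints, and its second derivative is at most $5/2$ in modulus.

Choose $0<\eta\le1/5$ with $(1+5\eta/2)/(1-5\eta/2)\le\kappa$, and choose $0<h<\eta/(12\ell)$. Let $\xi_1,\dots,\xi_\ell$ be independent and uniform on $[0,\eta]$. Put $b_0=0$, $b_k=b_{k-1}+\xi_kh^{k-1}$, and
$$f_j(x)=\frac{x^2}2-\sum_{k=1}^j\xi_kh^{2k-2}\,\psi\Big(\frac{x-b_{k-1}}{h^{k-1}}\Big),\qquad f=f_\ell .$$
Since $\eta+3h<1$, each term of the sum is supported where all earlier terms are linear. Hence $f$ has at most $6\ell$ breakpoints, its curvature lies in $[1-5\eta/2,\,1+5\eta/2]$, and its minimizer is $b_\ell$. Also $f=f_j$ outside $S_j=[b_j-3h^j,\,b_j+3h^j]$.

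Run a method with $\ell-1$ evaluations, answering the $j$th evaluation with $f_j$. Let $v_1,\dots,v_{\ell-1}$ be its evaluation points and $v_\ell$ its output. The point $v_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, so $\Pr(v_j\in S_j)\le6h/\eta$. If none of these events occurs, all answers are correct for $f$ and $v_\ell\ne b_\ell$. The probability of success on $f$ is thus at most $6\ell h/\eta<1/2$.

(c) Let $n=\lfloor\kappa/6\rfloor\ge8$, $\ell=\lfloor(m-2)/4\rfloor\ge1$ and $h=1/(4n)$. Divide $[-1/2,1/2]$ into $n$ equal intervals with interiors $J_i=(b_i-2h,b_i+2h)$.

For each word $\alpha$ in the letters $1,\dots,n$ we define a continuous function $g_\alpha$, equal to $2x$ for $|x|\ge1$. For the empty word it is $2x$ everywhere. If $\alpha$ is the letter $i$ followed by the word $\omega$, put
$$g_\alpha(x)=\begin{cases}x-1,&-1\le x\le b_i-2h,\\ h\,g_\omega((x-b_i)/h),&|x-b_i|\le h,\\ x+1,&b_i+2h\le x\le1,\end{cases}$$
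and interpolate linearly on the two remaining intervals. The slopes there are $(1\mp b_i)/h\in[2n,6n]$. A word of length $\ell$ thus gives a gradient with slopes in $[1,\kappa]$ and at most $4\ell+2$ breakpoints. Different words of length $\ell$ give different zeros. Choose such a word uniformly.

The construction associates with $\alpha$ nested open intervals $J^1\supset\dots\supset J^\ell$, the rescaled copies of the chosen $J_i$. Different prefixes of length $k$ give disjoint intervals $J^k$. Let the *depth* $D$ of $x$ be the number of these intervals containing $x$. Then $g_\alpha(x)$ is determined by $x$, the first $D$ letters and, if $D<\ell$, the side of $J^{D+1}$ on which $x$ lies.

After each evaluation, record this side and the greatest depth reached so far. By induction the record determines the whole run: the deepest point determines the corresponding prefix of $\alpha$, and hence the depth of the current point and the answer. There are at most $2^T\binom{T+\ell}{\ell}\le2^{2T+\ell}$ records, and each gives the correct output for at most one word. Hence $2^{2T+\ell}\ge n^\ell/2$, which yields $T\ge\frac14\ell\log_2(n/2)$.

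(d) For $0<w<1$, the curves $-x-(x+w)^2/4$ and $x$ meet at a point $b\in(-w,0)$. Let $\phi$ equal $-x$ up to $-w$, the first curve from $-w$ to $b$, and $x$ thereafter.

Round the corner at $b$ as follows. Take $a<b$ close to $b$, and let $c>a$ be the abscissa at which the tangent at $a$ meets the graph of $x$. On $[a,2c-a]$ use the convex parabola tangent to these two lines at the endpoints. For $a$ close enough to $b$, this arc lies over $I_w=(-w,b/2)$.

The function $f=x^2/2+\phi$ is then continuously differentiable, with three breakpoints and curvature at least $1/2$. It equals $x^2/2-x$ to the left of $I_w$ and $x^2/2+x$ to the right, so its minimizer lies in $I_w$.

Given $T$, choose $2^{T+2}$ values of $w$ with disjoint intervals $I_w$. The resulting functions belong to one class with finite $\kappa$. At any point, all but at most one of them return one of two fixed answers. By induction on $T$, a deterministic method is correct for at most $2^{T+1}-1$ of them, which is fewer than half. ∎

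**Conclusions.** Stability and finite termination without one-dimensional minimization extend from quadratics to all of $Q(N,m,\mu,L)$, and the cost $N$ of learning a Hessian is paid only once. For fixed $\kappa>1$ and $m\ge1$, the optimal number of evaluations lies between a constant multiple of $N+m$ and $N+O(m\log2m)$. For gradient methods in fixed dimension, with $m\ge6$ and $\kappa\ge\max\{m,48\}$, it is of order exactly $m\log\kappa$. Some dependence on $\kappa$ is unavoidable when values are also available, but we have not determined its optimal form.

Compared with [1], the algorithm uses random numbers, evaluates at auxiliary points where $f$ need not decrease, and has a more expensive update when implemented directly. The bounds count evaluations only, and the center of gravity rule is of theoretical interest. Rounding errors have not been analyzed, and no numerical performance is claimed.

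**Appendix (Proof of Theorem 2(a)).** Lower bounds of order $N$ for quadratics and linear systems are well known; see [14] and, for randomized methods, [16]. We give a short proof of the form used above.

Give the coefficients of a quadratic $f$ independent standard normal distributions. Let $U$ be the open set on which its Hessian satisfies $\mu I\prec G\prec LI$. This set has positive probability. Let a deterministic method evaluate at $v_1,\dots,v_N$ and output $v_{N+1}$. We show that almost surely on $U$ it fails.

Let $S_k$ be the affine hull of $v_1,\dots,v_k$. Almost surely on $U$, $x^*\notin S_1$. Suppose the same holds for $S_k$, where $k\le N$. Each answer is linear in $f$ once the previous answers are fixed. Given the first $k$ answers, $f$ therefore has a nondegenerate normal distribution on a translate of the space $V$ of quadratics vanishing, with their gradients, at $v_1,\dots,v_k$. The point $v_{k+1}$ is then fixed.

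Choose a nonconstant affine function $\lambda$, with gradient $n$, that vanishes on $S_{k+1}$ if $k<N$ and on $S_N$ if $k=N$. For $f\in U$ with $x^*\notin S_k$, choose an affine $\lambda_1$ vanishing on $S_k$ with $\lambda_1(x^*)=1$. Then
$$p=\lambda\lambda_1-\tfrac12\lambda(x^*)\lambda_1^2\in V,\qquad\operatorname{grad}p(x^*)=n .$$
The derivative of $\lambda(x^*(f+tp))$ at $t=0$ is $-n'G^{-1}n\ne0$. So, among such $f$ in the translate of $V$, the equation $\lambda(x^*)=\lambda(v_{k+1})$ defines a hypersurface, which has conditional probability zero.

For $k<N$ this gives $x^*\notin S_{k+1}$, and for $k=N$ it gives $x^*\ne v_{N+1}$, almost surely on $U$. ∎
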